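# The Cost of Reducing Multi-Valued Learning to Binary Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A class of functions with $n$ labels and Natarajan dimension $d$ can be learned through binary encodings of its labels, at the price of a factor $\log n$ in the sample size. We determine how far this price can be lowered by black-box reductions. These reductions do not know the class, and they turn each example into at most one example per binary problem. They pay for a fresh sample in each adaptive round, make a number of calls independent of the domain, and rely only on the one-inclusion error guarantee of the binary learner. For expected error $\varepsilon$ in the realizable case, the least cost of such a reduction is $\Theta((d/\varepsilon)(\log\log n)^2)$. With at most $R\le\log\log n$ rounds and fixed $\varepsilon$, it is $\Theta(dR^2(\log n)^{1/R})$. The factor $\log n$ is optimal if there is only one round, if the encoding is drawn independently of the label, or if each binary problem is charged its worst-case VC-dimension. All the lower bounds hold for classes of graph dimension at most $d$, which can be learned directly from samples whose size does not depend on $n$.

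## 1. INTRODUCTION

The usual way to learn a function with many values is to split the task into binary ones. Ben-David, Cesa-Bianchi, Haussler, and Long [3] described such splittings by families $\Psi$ of maps from the labels to $\{0,1,*\}$. They showed that, for finitely many labels, every family that separates all pairs of labels preserves learnability. For a class with $n$ labels and Natarajan dimension $d$, the binary problems have dimension $O(d\log n)$, and this bound can be attained. The same factor $\log n$ appears in their sample size bounds.

Many particular reductions have since been studied, including output codes [10, 12], codes with abstentions [1], and tournaments [5]. Daniely, Sabato, and Shalev-Shwartz [8] compared the sample complexities of several of them. The unrestricted sample complexity of a class is now known to be governed by its DS dimension [9, 6, 13, 17], for which [13] records the bound $O(d\log n)$. These works do not determine what the *best* reduction costs. In particular, they leave open whether some reduction avoids all dependence on $n$, as one would expect if multi-valued learning were just binary learning in another form.

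We answer this question for a general notion of reduction in the spirit of [18, 4]. An example $(x,y)$ is replaced by a binary example with instance $(x,\psi)$ and label $\psi(y)$. The map $\psi$ may be random, and it may depend on $x$, on $y$, and on hypotheses obtained earlier. The reduction proceeds in rounds, and all binary problems of a round share one fresh sample. It does not know the class being learned. About the binary learner it may assume only the guarantee of the one-inclusion algorithm [14]: the expected error is, up to a small additive term, at most the expected VC-dimension on the sample divided by the sample size.

Our main result (Theorem 13) is that the least total sample size with which such a reduction achieves expected error $\varepsilon$ is

$$\Theta\Big(\frac d\varepsilon(\log\log n)^2\Big).$$

Thus the overhead of the classical encodings can be reduced exponentially, but it cannot be removed. For fixed $\varepsilon$ we also obtain the full trade-off with the number of rounds. The optimal overhead is of order $\log n$ for one round, $\sqrt{\log n}$ for two, and $R^2(\log n)^{1/R}$ for $R\le\log\log n$ rounds.

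Besides using several rounds, our reduction has two features that the classical codes lack, and each is necessary. First, its instances depend on the labels. Without this, the overhead is of order $\log n$ for any number of rounds (Theorem 14). Second, its binary problems have small dimension only on typical samples. If worst-case dimensions are charged, the overhead is again of order $\log n$ (Theorem 15).

The upper bound hides the true label in a random set of decoys and colors this set with random bits. Any hypothesis that predicts the color of the true label narrows a list of $k$ candidate labels to about $\sqrt k$. Lists as an intermediate goal come from [6, 7], and our decoding step is the standard second-moment proof of the Johnson bound. For the lower bound we spread the distribution over about $\log\log n$ regions whose lists have very different sizes. The dimensions contributed by these regions add up, although the Natarajan dimension does not grow. This produces one factor $\log\log n$, and the number of rounds produces the other.

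Our reduction yields an improper learner with the same sample size. Our lower bounds, in contrast, concern only reductions of the kind described. We do not determine the best dependence on $n$ for unrestricted learners.

Section 2 defines the reductions. Section 3 proves the upper bounds. Section 4 proves the lower bounds and states the main result. Section 5 lists open problems.

## 2. REDUCTIONS TO BINARY LEARNING

Logarithms are to base 2. Let $Y=\{1,\dots,n\}$ with $n\ge2$, let $X$ be a finite set, and let $\mathcal F\subseteq Y^X$.

An *instance* is a pair $(x,\psi)$ with $x\in X$ and $\psi:Y\to\{0,1,*\}$. Instances $(x_1,\psi_1),\dots,(x_u,\psi_u)$ are *shattered* by $\mathcal F$ if

$$\{0,1\}^u\subseteq\{(\psi_1(g(x_1)),\dots,\psi_u(g(x_u))):g\in\mathcal F\}.$$

The *dimension* of a collection of instances is the largest size of a shattered subcollection. The *Natarajan dimension* of $\mathcal F$ is the dimension of the instances in which $\psi$ takes each of the values 0 and 1 exactly once. The *graph dimension* is the dimension of those in which $\psi$ is the indicator of one label. The former is at most the latter [3, Corollary 6].

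An *encoding* $K$ assigns to each $(x,y)$ a probability distribution $K(x,y)$ on the maps $\psi$ with $\psi(y)\ne *$, together with a symbol $\bot$ meaning "discard."

Fix a target $f\in\mathcal F$ and a distribution $D$ on $X$. Draw $x$ from $D$ and then $\psi$ from $K(x,f(x))$. Unless $\psi=\bot$, this produces the instance $(x,\psi)$ with binary label $\psi(f(x))$. For a binary hypothesis $h$ on instances, put

$$\mathrm{err}_K(h)=\Pr[\psi\ne\bot\text{ and }h(x,\psi)\ne\psi(f(x))].$$

Let $\Delta_m(K)$ be the expected dimension of the instances produced by $m$ independent draws.

Now fix $n$, $d\ge1$, and $0<\varepsilon\le1/4$. A *reduction* is a possibly randomized procedure that is given $X$ and $D$, but neither $\mathcal F$ nor $f$. It operates as follows.

1. It may inspect $Q$ random labeled examples free of charge.
2. In round $t$ it chooses a positive integer $m_t$ and some encodings, its *calls*. These may depend on everything it has seen. For each call $K$ an oracle returns a binary hypothesis $h_K$.
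3. After at most $Q$ calls in total, it outputs a function $H:X\to Y$.

The number $Q$ may depend arbitrarily on $n,d,\varepsilon$, but not on $X$. The *cost* of the reduction is the largest possible value of $\sum_t m_t$.

An oracle is *valid* if every call $K$ of round $t$ satisfies, conditionally on the past,

$$\mathbf E[\mathrm{err}_K(h_K)]\le\frac{\Delta_{m_t}(K)+1}{m_t}.\tag{1}$$

The reduction is *correct* if

$$\mathbf E[D\{x:H(x)\ne f(x)\}]\le\varepsilon$$

for every $X$, every $\mathcal F$ of Natarajan dimension at most $d$, every $f\in\mathcal F$, every $D$, and every valid oracle.

Let $N_R(n,d,\varepsilon)$ be the least cost of a correct reduction with at most $R$ rounds, where $R=\infty$ means no restriction. Knowledge of $D$ and the free examples serve only to strengthen the lower bounds. Our own reductions use neither, and they make one call per round.

### 2.1. *Familiar Examples*

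Call $K$ *label-independent* if it draws $\psi$ from a distribution that depends only on $x$, and discards the example exactly when $\psi(y)=*$.

- Bit encodings, one-against-all, all-pairs, and output codes [3, 10, 1] use one round of label-independent encodings.
- Tournaments [5] use several rounds. At each node, $\psi$ compares two labels that earlier hypotheses have selected at $x$. These encodings are also label-independent.
- Comparing the true label with a random wrong label, in the manner of [11], is an encoding that is not label-independent.

More generally, suppose that a rule attaches side information $z$ to $x$, and that the binary label is determined by $(x,y,z)$. Then $(x,z)$ defines a map $\psi$, with value $*$ at those labels $y$ that cannot produce $z$. Thus such rules also give encodings.

### 2.2. *Known Tools*

THEOREM 1 [14]. *If $T\subseteq\{0,1\}^u$ has VC-dimension $v$, there is a rule for predicting any coordinate from the other $u-1$ coordinates that errs on at most $v$ coordinates of each vector in $T$.*

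The following application to $\{0,1,*\}$-valued classes is standard (see [16, 2]). It shows that the cost of a reduction is an achievable sample size.

COROLLARY 2. *For every $\mathcal F$ there is a valid oracle that answers all calls of round $t$ from $m_t-1$ fresh labeled examples.*

*Proof.* Encode the examples with $K$. Given a test instance, let $Z$ consist of that instance and the training instances. Let $T$ be the set of $\{0,1\}$-valued labelings of $Z$ induced by $\mathcal F$. If the test instance occurs in the training set, repeat its label. Otherwise use a rule from Theorem 1, fixed in advance for $Z$. By exchangeability, the expected error is at most $\Delta_{m_t}(K)/m_t$. ∎

THEOREM 3 [15, 3]. *Let $T\subseteq L_1\times\dots\times L_u$ have Natarajan dimension at most $d$, where $|L_i|\le k$ and $k\ge2$.*

1. $|T|\le\sum_{i\le d}\binom ui\binom k2^i\le2^uk^{2d}$.
2. *If maps $\psi_i:L_i\to\{0,1\}$ send $T$ onto $\{0,1\}^u$, then $u\le5d\log k$.*

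These are Theorems 9 and 10 of [3], after renaming the labels in each coordinate. We apply them to the vectors $(g(x_1),\dots,g(x_u))$, $g\in\mathcal F$, that lie in a given product of lists. Repetitions among the $x_i$ do not increase the Natarajan dimension.

## 3. ENCODINGS WITH RANDOM DECOYS

Suppose that each $x$ has a list $L(x)\subseteq Y$ of at most $k$ labels, where $k\ge 2$, and let $s\ge1$ be real.

Define a distribution $\nu_x$ on maps $\psi$ as follows. Labels outside $L(x)$ receive $*$. Each label in $L(x)$ independently receives 0 with probability $1/(2s)$, 1 with probability $1/(2s)$, and $*$ otherwise.

The encoding $K_{L,s}$ discards $(x,y)$ if $y\notin L(x)$. Otherwise it draws $\psi$ from $\nu_x$ conditioned on $\psi(y)\ne*$. For a binary hypothesis $h$ and $a\in L(x)$, put

$$e(x,a)=\Pr_{\psi\sim K_{L,s}(x,a)}[h(x,\psi)\ne\psi(a)].$$

A reduction can compute these numbers from $h$.

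LEMMA 4. *Let $K=K_{L,s}$ and $L'(x)=\{a\in L(x):e(x,a)\le1/4\}$.*

1. *We have $|L'(x)|\le4s$ for all $x$, and $D\{x:f(x)\in L(x)\setminus L'(x)\}\le4\,\mathrm{err}_K(h)$.*
2. *If $s=1$ and $H(x)$ minimizes $e(x,\cdot)$ whenever $L(x)\neq\emptyset$, then $D\{x:f(x)\in L(x),\ H(x)\ne f(x)\}\le4\,\mathrm{err}_K(h)$.*

*Proof.* Fix $x$. For $a\in L(x)$ let $\chi_a(\psi)=(-1)^{\psi(a)}$, with $\chi_a(\psi)=0$ if $\psi(a)=*$. The functions $\sqrt s\,\chi_a$ are orthonormal under $\nu_x$. The inner product of $\sqrt s\,\chi_a$ with $(-1)^{h(x,\cdot)}$ is $(1-2e(x,a))/\sqrt s$. Bessel's inequality gives

$$\sum_{a\in L(x)}(1-2e(x,a))^2\le s,$$

so $|L'(x)|\le4s$. The second assertion of part 1 is Markov's inequality.

Part 2 is the usual bound for output codes (compare [12]). If $s=1$ and $a\ne b$ belong to $L(x)$, then

$$e(x,a)+e(x,b)\ge\nu_x\{\psi:\psi(a)\ne\psi(b)\}=1/2.$$

Hence $H(x)\ne f(x)\in L(x)$ implies $e(x,f(x))\ge1/4$, and Markov's inequality applies again. ∎

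The next lemma shows that a sparse set of decoys makes the binary problem easy on a typical sample.

LEMMA 5. *Let $\mathcal F$ have Natarajan dimension at most $d$, and let $q=D\{x:f(x)\in L(x)\}$. Then $\Delta_m(K_{L,1})\le5d\log k$. For $s\ge4$,*

$$\Delta_m(K_{L,s})\le\frac{3mq}{\sqrt s}+4d\,\frac{\log k}{\log s}+2.$$

*Proof.* The first bound follows from Theorem 3.

For the second, condition on the $m$ points, and suppose that $N$ of them are not discarded. If $u$ of their instances are shattered, some $g\in\mathcal F$ gives all $u$ the bit opposite to that given by $f$. The values of $g$ on these points lie in the lists and differ from those of $f$.

By Theorem 3 there are at most $2^uk^{2d}$ such vectors of values. Each receives the required bits with probability $(2s)^{-u}$. Therefore the dimension is at least $u$ with probability at most

$$\binom Nu k^{2d}s^{-u}\le\Big(\frac{3N}{us}\Big)^uk^{2d}.$$

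Put $u_0=3N/\sqrt s+4d\log k/\log s$. For $u\ge u_0$, this probability is at most $s^{-u/2}k^{2d}\le2^{-(u-u_0)}$. The expected dimension is thus at most $u_0+2$. Finally, $\mathbf E[N]=mq$. ∎

From now on we write

$$\Lambda=\log(2n),\qquad r=\min\{R,\lfloor\log\Lambda\rfloor\},\qquad\rho_R=r^2\Lambda^{1/r}.$$

Note that $\rho_1=\Lambda$ and $\rho_\infty=\Theta((\log\Lambda)^2)$.

LEMMA 6. *Let $L(x)\subseteq Y$ be arbitrary lists, let $q$ be as in Lemma 5, and let $\sigma\ge1$ and $0<\beta\le1$. In $r$ rounds of total cost $O((d/\beta)(\rho_R+\log\sigma))$, one can obtain from any valid oracle a function $H$ with*

$$\mathbf E[D\{x:f(x)\in L(x),\ H(x)\ne f(x)\}]\le12q/\sigma+\beta.$$

*If $r=1$, the term $12q/\sigma$ can be omitted.*

*Proof.* Let $B=\Lambda^{1/r}\ge2$, $s_i=\sigma^22^{B^i}$, and $k_i=4s_i$. The initial lists have size at most $n\le k_r$.

For $i=r-1,\dots,1$, call $K_{L,s_i}$ with $m=\lceil88drB/\beta\rceil$, and replace $L$ by the lists $L'$ of Lemma 4. This reduces the bound on the list size from $k_{i+1}$ to $k_i$.

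We have $\log k_{i+1}/\log s_i\le2B$. By (1) and Lemmas 4 and 5, the expected mass of points whose true label is removed in this round is at most

$$\frac{12q}{\sqrt{s_i}}+\frac{4(8dB+3)}m\le\frac{12q}{\sqrt{s_i}}+\frac\beta{2r}.$$

Since $\sum_{i\ge1}2^{-B^i/2}<1$, these losses total at most $12q/\sigma+\beta/2$.

In the last round, call $K_{L,1}$ with $m=\lceil48d\log k_1/\beta\rceil$ and decode as in part 2 of Lemma 4. The expected loss is at most $4(5d\log k_1+1)/m\le\beta/2$. As $\log k_1=2+B+2\log\sigma$, the cost is as stated. ∎

THEOREM 7. *For every $R$,*

$$N_R(n,d,\varepsilon)=O\Big(\frac d\varepsilon\Big(\rho_R+\log\frac1\varepsilon\Big)\Big).$$

*For $R=1$ and $R=\infty$, the term $\log(1/\varepsilon)$ can be omitted.*

*Proof.* For the general bound, apply Lemma 6 with $L(x)=Y$, $\sigma=24/\varepsilon$, and $\beta=\varepsilon/2$. For $R=1$, take $\sigma=1$ instead.

For $R=\infty$ we retrain on mistakes, as in boosting by filtering [19]. Suppose that $H$ has expected error at most $\eta$. Apply Lemma 6 with

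$$L(x)=Y\setminus\{H(x)\},\qquad\sigma=96,\qquad\beta=\eta/8.$$

This gives $H'$ such that the expected mass of points with $f(x)\notin\{H(x),H'(x)\}$ is at most $\eta/4$.

Now make one call $K_{L,1}$ with the lists $\{H(x),H'(x)\}$ and $m=\lceil96d/\eta\rceil$. By Lemmas 4 and 5, decoding adds at most $\eta/4$ to the expected error. The error bound has been halved at cost $O(d\rho_\infty/\eta)$.

Start with $\eta=1$ and repeat until $\eta\le\varepsilon$. The costs form a geometric series. ∎

## 4. LOWER BOUNDS

### 4.1. *A Family of Hard Classes*

Fix an integer $S\ge1$. A *profile* is a sequence $\ell$ of integers $1=\ell_0<\ell_1<\dots<\ell_S\le n$, each dividing the next. Put

$$G_j(\ell)=\prod_{i=1}^j\{1,\dots,\ell_i/\ell_{i-1}\},$$

so that $|G_j(\ell)|=\ell_j$. Write $\ell'\preceq\ell$ if $G_S(\ell')\subseteq G_S(\ell)$. We denote the all-ones tuple by $\mathbf 1$, and the first $j$ entries of a tuple $g$ by $g_{\le j}$.

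Choose an initial profile $\ell^0$ and a large integer $M$. The domain consists of a point $x_0$ and disjoint sets $X_{b,j}$ of size $M$, for $1\le b\le d$ and $1\le j\le S$. A point of $X_{b,j}$ has *block* $b$ and *scale* $j$. The distribution $D$ gives mass $1-4\varepsilon$ to $x_0$ and spreads the rest uniformly over the other points.

For each $x$ of scale $j$, independently choose a uniformly random injection $\pi_x:G_j(\ell^0)\to Y$. The class $\mathcal F_\pi$ has one function for each $(g^1,\dots,g^d)\in G_S(\ell^0)^d$. This function takes the value 1 at $x_0$ and the value $\pi_x(g^b_{\le j})$ at $x\in X_{b,j}$. The target $f$ is the function with every $g^b=\mathbf 1$.

LEMMA 8. *For every $\pi$, the graph dimension of $\mathcal F_\pi$ is at most $d$.*

*Proof.* No instance at $x_0$ is shattered. Among any two points of one block, the value at one determines the value at the other. Hence two indicator instances in the same block cannot be shattered. ∎

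We now describe an adversary that plays the oracle. It maintains a profile $\ell$, initially $\ell^0$, and the lists $L_x=\pi_x(G_j(\ell))$, where $j$ is the scale of $x$.

When a round of size $m$ begins, the adversary selects a profile $\ell'\preceq\ell$ as a function of $\ell$ and $m$. We call this a *step*. Let $L'_x=\pi_x(G_j(\ell'))$. The adversary answers a call $K$ with the hypothesis that assigns to $(x,\psi)$ a bit $z$ maximizing

$$\sum_{y\in L'_x:\ \psi(y)=z}K(x,y)(\psi).\tag{2}$$

This is the Bayes rule for a label uniformly distributed on $L'_x$. At $x_0$ the adversary answers correctly. It then replaces $\ell$ by $\ell'$.

Throughout, we put

$$\mu=\frac{4\varepsilon m}{dS},$$

the expected number of the round's $m$ points that fall in a given $X_{b,j}$.

To analyze a step, fix the lists $L_x$ and a call $K$, and consider the following *ideal experiment*. Draw $x_1,\dots,x_m$ independently from $D$. For each $x_i\ne x_0$, of scale $j_i$, draw an independent uniform bijection

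$$\sigma_i:G_{j_i}(\ell)\to L_{x_i}.$$

Put $y_i=\sigma_i(\mathbf 1)$ and draw $\psi_i$ from $K(x_i,y_i)$. A retained example $i$ is a *mistake* if rule (2), applied to the list $\sigma_i(G_{j_i}(\ell'))$, does not return $\psi_i(y_i)$.

Let $W_b$ be the number of mistakes in block $b$. Let $V_b$ be the largest size of a set $I$ of retained examples in block $b$ such that

$$\{0,1\}^I\subseteq\{(\psi_i(\sigma_i(g_{\le j_i})))_{i\in I}:g\in G_S(\ell)\}.$$

We call such a set $I$ shattered. The step is *safe* for $K$ if $\mathbf E[W_b]\le\mathbf E[V_b]$ for every $b$ and every choice of lists.

LEMMA 9. *Fix a reduction, an initial profile, and a rule for choosing steps, none depending on $M$. If every step that occurs is safe for all calls of its round, then the reduction is not correct.*

*Proof.* See Appendix A. ∎

### 4.2. *Safe Steps*

Consider an instance $(x,\psi)$ of scale $j$. Its *width* $w$ is the size of the smaller of the sets $L_x\cap\psi^{-1}(0)$ and $L_x\cap\psi^{-1}(1)$. Put $\alpha=w/\ell_j$. If $w>0$, its *weight* is $\omega=\log(4/\alpha)$.

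LEMMA 10. *In the ideal experiment, the probability that an example is a mistake, given its instance, is at most $\min\{1/2,\ell'_j\alpha\}$.*

*Proof.* Given the smaller list, $y_i$ is uniform on that list. Thus (2) is optimal among all rules that see the instance and the smaller list. In particular, it errs with probability at most $1/2$.

Compare it with the following rule. Let $A$ be the smaller of the two sets defining $w$. Predict the bit of $A$ exactly when the smaller list meets $A$. This rule errs only if $y_i\notin A$ and some other member of that list lies in $A$. Given $y_i$ and $\psi_i$, the other members form a uniform $(\ell'_j-1)$-subset of $L_{x_i}\setminus\{y_i\}$. The probability of an error is therefore at most $(\ell'_j-1)w/(\ell_j-1)\le\ell'_j\alpha$. ∎

Let $\theta$ be a function from instances to $[0,1]$ such that $\theta=0$ when $w=0$, and such that the probability of a mistake, given the instance, is at most $\theta/2$. By Lemma 10, one possible choice is

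$$\theta=\min\{1,2\ell'_j\alpha\}.\tag{3}$$

*Mark* each retained example independently with probability $\theta$. Fix a block $b$, and let $\tau$ be the expected number of its marked examples. Then

$$\mathbf E[W_b]\le\tau/2,\qquad\tau\le\mu S.$$

Let $I$ be a set of marked examples in this block, and let $I_j$ be its part at scale $j$. Let $j^-$ be the largest scale below $j$ that occurs in $I$, or 0 if there is none. We call $I$ *light* if, whenever $I_j\ne\emptyset$,

$$\sum_{i\in I_j}\omega_i+2\log\ell_{j^-}+\log(8S)\le\log\ell_j.\tag{4}$$

LEMMA 11. *We have $\mathbf E[W_b]\le\mathbf E[V_b]$ in each of the following cases:*

1. $\tau\le1$.
2. *A light set $I$ with $\mathbf E|I|\ge2\tau/3$ can be selected as a function of the instances and the marks.*

*Proof.* A single marked example is shattered, because its width is positive. In case 1 this gives $\mathbf E[V_b]\ge1-e^{-\tau}\ge\tau/2$.

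For case 2, condition on all $x_i,y_i,\psi_i$ and on the marks. The $\sigma_i$ remain independent and uniform subject to $\sigma_i(\mathbf 1)=y_i$. It suffices to show that $I$ is shattered with probability at least $3/4$.

Fix a scale $j$ occurring in $I$, a prefix in $G_{j^-}(\ell)$, and a pattern in $\{0,1\}^{I_j}$. Let $Z$ count the extensions of this prefix in $G_j(\ell)\setminus\{\mathbf 1\}$ that realize the pattern. There are at least $\ell_j/(2\ell_{j^-})$ extensions to consider.

By (4), each $i\in I_j$ has width $w_i\ge2$. A given extension therefore receives the required bit at $i$ with probability at least $(w_i-1)/(\ell_j-1)\ge\alpha_i/2$. These events are independent for different $i$, so

$$\mathbf E[Z]\ge\frac{\ell_j}{2\ell_{j^-}}\prod_{i\in I_j}\frac{\alpha_i}2.$$

For each $i$, the events for two different extensions are negatively correlated, since their values under $\sigma_i$ are drawn without replacement. Taking products over $i$ gives $\mathrm{Var}(Z)\le\mathbf E[Z]$. Hence $\Pr[Z=0]\le1/\mathbf E[Z]$.

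Sum over the $\ell_{j^-}$ prefixes and the $2^{|I_j|}$ patterns. By (4), the probability that some $Z$ at scale $j$ vanishes is at most

$$\frac{2\ell_{j^-}^2}{\ell_j}\prod_{i\in I_j}\frac4{\alpha_i}\le\frac1{4S}.$$

With probability at least $3/4$, this happens at no scale. Any pattern on $I$ can then be realized by extending a prefix through the scales of $I$ in increasing order. ∎

For a positive integer $a$, let $\ell(a)$ be the profile with $\log\ell_j=4^ja$ for $1\le j\le S$. The next lemma limits the progress that a round can force.

LEMMA 12. *Suppose that $a/(1+500\mu)\ge4S^2$, and let $a'=\lceil a/(1+500\mu)\rceil$. Then the step from $\ell(a)$ to $\ell(a')$ is safe for every encoding.*

*Proof.* Write $\lambda_j=4^ja$ and $\lambda'_j=4^ja'$, so that $\lambda_j\ge\lambda'_j\ge16S^2$. Fix a block and use the marks (3). By Lemma 11 we may assume $\tau>1$, and hence $\mu S>1$.

An instance of scale $j$ with $\theta>0$ has $\alpha\ge\theta/(2\ell'_j)$. Consequently,

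$$\omega\le\lambda'_j+3+\log(1/\theta),\qquad\theta\omega\le\lambda'_j+4.\tag{5}$$

Call a marked example *ordinary* if $\theta>1/(10\mu S)$. The expected number of other marked examples is at most $1/10$. Thus the expected number of ordinary examples is at least $9\tau/10$. By (5), an ordinary example has

$$\omega\le\lambda'_j+7+\mu S.\tag{6}$$

We shall select a light set that contains each example with probability at least $3/4$, given that this example is ordinary. Since $\frac34\cdot\frac9{10}>\frac23$, Lemma 11 then finishes the proof.

*Case 1: $\mu\ge1/50$.* At each scale $j$, select all ordinary examples if their total weight is at most $\lambda_j/4$, and select none otherwise. The selected set is light, because $2\log\ell_{j^-}\le\lambda_j/2$ and $\log(8S)\le\lambda_j/4$.

Condition on one example being ordinary at scale $j$. By (5) and independence, the other marked examples at this scale have expected total weight at most $\mu(\lambda'_j+4)$. By Markov's inequality and (6), with probability at least $3/4$ the total weight at this scale is at most

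$$\lambda'_j+7+\mu S+4\mu(\lambda'_j+4)\le(2+6\mu)\lambda'_j.$$

We have $a'\le\frac54a/(1+500\mu)$, and $10+30\mu\le1+500\mu$ in this case. Hence $(2+6\mu)\lambda'_j\le\lambda_j/4$, and the example is selected.

*Case 2: $1/S<\mu<1/50$.* Let $v=\lfloor1/(4\mu)\rfloor$. Select an ordinary example of scale $j$ if no other example of the block has a scale in $(j-v,j]$. The expected number of such other examples is at most $v\mu\le1/4$. The selection probability is therefore at least $3/4$.

Each scale contains at most one selected example, and $\log\ell_{j^-}\le4^{-v}\lambda_j$. Using $4^x\ge2x$, we obtain

$$2\log\ell_{j^-}\le8\cdot4^{-1/(4\mu)}\lambda_j\le16\mu\lambda_j.$$

Since $\mu S>1$, we also have

$$7+\mu S+\log(8S)\le12\mu S^2\le\mu\lambda_j.$$

By (6), the left side of (4) is at most $\lambda'_j+17\mu\lambda_j$. On the other hand, $\mu a\ge1$ gives

$$a-a'\ge\frac{500\mu a}{11}-1\ge44\mu a.$$

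Thus $\lambda_j-\lambda'_j\ge44\mu\lambda_j$, and the selected set is light. ∎

### 4.3. *The Optimal Cost*

We can now state the main result. All implied constants are absolute.

THEOREM 13. *Let $n\ge2$, $d\ge1$, and $0<\varepsilon\le1/4$. For the reductions defined in Section 2:*

1. $N_\infty(n,d,\varepsilon)=\Theta\big((d/\varepsilon)(\log\log2n)^2\big)$.
2. $N_1(n,d,\varepsilon)=\Theta\big((d/\varepsilon)\log2n\big)$.
3. *For $1\le R\le\log\log2n$,*
$$N_R(n,d,\varepsilon)=\Omega\Big(\frac d\varepsilon R^2(\log2n)^{1/R}\Big).$$
*This bound is attained up to a constant factor and an additive term $O((d/\varepsilon)\log(1/\varepsilon))$.*

*The lower bounds hold even if correctness is required only for classes of graph dimension at most $d$.*

*Proof.* Theorem 7 gives the upper bounds. For the lower bounds, take a correct reduction with at most $R$ rounds and cost $N$, and put $U=4\varepsilon N/d$. We must show that $U=\Omega(\rho_R)$. Against an adversary with $S$ scales, the rounds satisfy $\sum_t\mu_t\le U/S$.

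First let $S=1$ and $\ell_1=2$, and let the profile never change. If $U\le1$, every step is safe by part 1 of Lemma 11, contradicting Lemma 9. Hence $U>1$. This suffices when $\log n<64$, since $\rho_R$ is then bounded.

Now let $\lambda=\log n\ge64$, and choose any $S$ with $64^S\le\lambda$. Start from the profile $\ell(a_0)$, where $a_0=\lfloor\lambda/4^S\rfloor$. Since $8S^2\le8^S$,

$$\frac{a_0}{4S^2}\ge\frac\lambda{8S^24^S}\ge\frac\lambda{32^S}.$$

Let the adversary take the steps of Lemma 12. Suppose that $\prod_t(1+500\mu_t)\le\lambda/32^S$ in every run. Then the hypothesis of Lemma 12 holds in every round, and Lemma 9 again gives a contradiction. By the inequality of arithmetic and geometric means, we conclude that

$$e^{500U/S}\ge\Big(1+\frac{500U}{SR}\Big)^R>\frac\lambda{32^S},\tag{7}$$

where the middle expression is omitted if $R=\infty$.

Put $S_0=\lfloor\log_{64}\lambda\rfloor$. If $R\le S_0$, take $S=R$. Then $\lambda^{1/R}\ge64$, and (7) gives

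$$\frac{500U}{R^2}>\frac{\lambda^{1/R}}{32}-1\ge\frac{\lambda^{1/R}}{64}.$$

Thus $U=\Omega(\rho_R)$.

If $R>S_0$, take $S=S_0$. Then (7) gives $e^{500U/S_0}>2^{S_0}$, so $U=\Omega(S_0^2)$. In this case $S_0+1\le r\le13S_0$ and $\Lambda^{1/r}\le128$. Hence $\rho_R=O(S_0^2)$, as required.

The last assertion follows from Lemma 8. ∎

A class of graph dimension $d$ is learned, with constant confidence, by any consistent learner from $O((d/\varepsilon)\log(1/\varepsilon))$ examples [3, Theorem 26]. On our hard classes, the dependence on $n$ is therefore due entirely to the use of a reduction.

### 4.4. *When the Factor $\log n$ Is Necessary*

The first restriction covers output codes of any length, including codes that are chosen adaptively and depend on the point $x$.

THEOREM 14. *The least cost of a correct reduction whose calls are all label-independent is $\Theta((d/\varepsilon)\log2n)$, however many rounds are allowed.*

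*Proof.* The one-round reduction of Theorem 7 is label-independent.

For the lower bound, take $S=1$ and $\ell_1=n$, and let the profile never change. By Lemma 9, it suffices to prove that this step is safe whenever $\mu\le\max\{1,(\log n)/23\}$.

Let $w\le w'$ be the sizes of the two sets $\psi^{-1}(0)$ and $\psi^{-1}(1)$. Given a retained instance, the true label is uniform on their union. The probability of a mistake is therefore $w/(w+w')$, and we may use $\theta=2w/(w+w')$. Given the map $\psi$ drawn by the encoding, the example is retained and marked with probability $2\alpha$.

By Lemma 11 we may assume $\tau>1$, so that $1<\mu\le(\log n)/23$. Call a marked example ordinary if $\alpha>1/(20\mu)$. The expected number of other marked examples is at most $1/10$. An ordinary example has weight at most $7+\mu$.

Since $2\alpha\log(4/\alpha)\le3$ for $\alpha\le1/2$, the remaining marked examples have expected total weight at most $3\mu$. Select all ordinary examples if their total weight is at most $7+13\mu$, and none otherwise. By Markov's inequality, each ordinary example is selected with probability at least $3/4$. The selected set is light, because

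$$7+13\mu+\log8\le23\mu\le\log n.$$

Part 2 of Lemma 11 applies. ∎

For the second restriction, let $\dim(K)$ be the dimension of the set of all instances that $K$ can produce. This is the worst-case VC-dimension of the binary problem, the counterpart of the $\Psi$-dimension of [3]. Call an oracle *weakly valid* if it satisfies (1) with $\dim(K)$ in place of $\Delta_{m_t}(K)$.

THEOREM 15. *The least cost of a reduction that is correct for all weakly valid oracles is $\Theta((d/\varepsilon)\log2n)$, however many rounds are allowed.*

*Proof.* See Appendix B. ∎

## 5. CONCLUSIONS AND OPEN PROBLEMS

For black-box reductions that do not know the class, the optimal overhead of passing from $n$ labels to two is of order $(\log\log n)^2$. Any improvement on $\log n$ requires several rounds, instances that depend on the labels, and a binary guarantee that adapts to the sample. No such reduction has cost bounded independently of $n$, even for classes of graph dimension one.

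Our adversary meets the error guarantee (1), but its answers are not computed from a sample. The lower bounds therefore do not apply to procedures that inspect the binary learner or assume that it is proper. Nor do they apply to reductions that know the class, combine several examples into one, or are charged only once for a sample reused across rounds. It would be interesting to know the optimal cost under each of these relaxations.

Within our model, we do not know whether the additive term in part 3 of Theorem 13 can be removed for $R>1$. The corresponding questions for agnostic learning are also open.

## APPENDIX A: PROOF OF LEMMA 9

Let $N$ be the cost of the reduction. Run it against the adversary with $\pi$ random. All asymptotic statements refer to $M\to\infty$, with $N,Q,n,d,\varepsilon$ fixed.

Define the *history* to consist of the reduction's random choices, its free examples, and the lists $L_x$ for all profiles used so far. Everything the reduction has seen is a function of the history. Call a point *unseen* if it differs from $x_0$ and does not occur among the free examples.

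A fixed history imposes a separate condition on each $\pi_x$. Given the history, the maps $\pi_x$ are therefore independent. For unseen $x$, the condition specifies only the images of nested sets containing the current $G_j(\ell)$. Hence the restriction of $\pi_x$ to $G_j(\ell)$ is a uniform bijection onto $L_x$.

Fix a history, a round of size $m\le N$, and a call $K$. Let $h$ be the adversary's answer, and consider

$$\Xi=m\,\mathrm{err}_K(h)-\Delta_m(K)$$

as a function of $\pi$. It is the expectation, over $m$ encoded examples, of the number of mistakes minus the dimension of the instances.

We first bound the conditional mean of $\Xi$. Except with probability at most $(m^2+mQ)/M$, the sampled points other than $x_0$ are distinct and unseen. On this event, the restrictions of their maps $\pi_x$ have the law of the $\sigma_i$ in the ideal experiment. The dimension of the instances is then at least $\sum_bV_b$, since $\mathcal F_\pi$ is a product over the blocks. Safety gives

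$$\mathbf E[\Xi]\le\sum_b\big(\mathbf E[W_b]-\mathbf E[V_b]\big)+O(1/M)\le O(1/M).$$

Changing one $\pi_x$ changes $\mathrm{err}_K(h)$ by at most $D(x)$. It changes $\Delta_m(K)$ by at most $m^2D(x)$, because the dimension is at most $m$ and is affected only if $x$ is sampled. By the Efron–Stein inequality,

$$\mathrm{Var}(\Xi)\le\frac12\sum_{x\ne x_0}(m+m^2)^2D(x)^2\le\frac{2m^4}M.$$

Chebyshev's inequality gives $\Pr[\Xi>1]=O(1/M)$, uniformly over histories and calls. There are at most $Q$ calls. With probability $1-o(1)$, every answer therefore satisfies

$$\mathrm{err}_K(h)\le(\Delta_m(K)+1)/m.$$

Modify the adversary so that, whenever its answer would violate this inequality, it returns a hypothesis of error zero instead. The modified oracle is valid for every fixed $\pi$. With probability $1-o(1)$, it produces the same run as the original adversary.

At the end of the original run, given the history, $f(x)$ is uniform on a list of at least two labels for every unseen $x$. The output $H$ is determined by the history. Its expected error is thus at least $(4\varepsilon-Q/M)/2$.

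Against the modified oracle, the expected error is consequently at least $2\varepsilon-o(1)$. For large $M$, some fixed $\pi$ gives expected error greater than $\varepsilon$. By Lemma 8, the reduction is not correct. ∎

## APPENDIX B: PROOF OF THEOREM 15

The one-round reduction of Theorem 7 makes a single call $K$, and Theorem 3 gives $\dim(K)\le5d\log n$. This proves the upper bound.

For the lower bound, take a reduction of cost $N$, and suppose that

$$U=4\varepsilon N/d\le\max\{1,(\lfloor\log n\rfloor-1)/4\}.$$

Use the adversary with $S=1$ and initial list size $\ell_1=2^{\lfloor\log n\rfloor}$. In a round with $\mu\le1$, keep the profile. In a round with $\mu>1$, put $u=\lceil\mu\rceil$ and $\ell'_1=\ell_1/4^u$. Such a round lowers $\log\ell_1$ by at most $4\mu$, so the lists always have at least two labels.

Fix a history and a call $K$. Let $e_b$ be the contribution of block $b$ to the error of the answer. Let $d_b$ be the dimension of the instances that $K$ can produce in block $b$. Then $me_b\le\mu$ and $\dim(K)\ge\sum_bd_b$. We claim that, with probability $1-o(1)$,

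$$me_b\le d_b+1/d.\tag{8}$$

If all these instances have width zero, then $e_b=0$. Otherwise $d_b\ge1$, and (8) holds when $\mu\le1$.

Suppose then that $d_b\ge1$ and $\mu>1$. Call an unseen point of the block *wide* if $K$ can produce an instance of width at least $2^u$ at that point.

If there are at least $\sqrt M$ wide points, choose one such instance at each, and form $\lfloor\sqrt M/u\rfloor$ disjoint groups of $u$ points. For each group, some choice of the $u$ bijections onto the lists makes $2^u$ fixed indices realize all binary patterns. Hence the groups are shattered independently, each with probability at least $(n!)^{-u}$. With probability $1-o(1)$ one of them is shattered, and then $d_b\ge u\ge me_b$.

If there are fewer than $\sqrt M$ wide points, they and the seen points of the block have total mass $o(1)$. At every other point, Lemma 10 bounds the probability of a mistake by

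$$\ell'_12^u/\ell_1=2^{-u}\le1/\mu.$$

Thus $\mathbf E[me_b]\le1+o(1)$. As in Appendix A, the variance of $me_b$ is $O(1/M)$. Since $d_b\ge1$, this proves (8).

Summing (8) over the blocks gives $m\,\mathrm{err}_K(h)\le\dim(K)+1$ with probability $1-o(1)$, uniformly over histories and calls. Replace any answer that violates this inequality by one of error zero. The resulting oracle is weakly valid. By the last two paragraphs of Appendix A, it forces expected error greater than $\varepsilon$ for some $\pi$. ∎

## REFERENCES

1. E. L. Allwein, R. E. Schapire, and Y. Singer, Reducing multiclass to binary: A unifying approach for margin classifiers, *J. Mach. Learn. Res.* **1** (2000), 113–141.
2. N. Alon, S. Hanneke, R. Holzman, and S. Moran, A theory of PAC learnability of partial concept classes, *in* "Proceedings, 62nd IEEE Symposium on Foundations of Computer Science, 2021."
3. S. Ben-David, N. Cesa-Bianchi, D. Haussler, and P. M. Long, Characterizations of learnability for classes of $\{0,\dots,n\}$-valued functions, *J. Comput. System Sci.* **50** (1995), 74–86.
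4. A. Beygelzimer, V. Dani, T. Hayes, J. Langford, and B. Zadrozny, Error limiting reductions between classification tasks, *in* "Proceedings, 22nd International Conference on Machine Learning, 2005."
5. A. Beygelzimer, J. Langford, and P. Ravikumar, Error-correcting tournaments, *in* "Proceedings, 20th International Conference on Algorithmic Learning Theory, 2009."
6. N. Brukhim, D. Carmon, I. Dinur, S. Moran, and A. Yehudayoff, A characterization of multiclass learnability, *in* "Proceedings, 63rd IEEE Symposium on Foundations of Computer Science, 2022."
7. N. Brukhim, A. Daniely, Y. Mansour, and S. Moran, Multiclass boosting: Simple and intuitive weak learning criteria, *in* "Advances in Neural Information Processing Systems 36, 2023."
8. A. Daniely, S. Sabato, and S. Shalev-Shwartz, Multiclass learning approaches: A theoretical comparison with implications, *in* "Advances in Neural Information Processing Systems 25, 2012."
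9. A. Daniely and S. Shalev-Shwartz, Optimal learners for multiclass problems, *in* "Proceedings, 27th Conference on Learning Theory, 2014."
10. T. G. Dietterich and G. Bakiri, Solving multiclass learning problems via error-correcting output codes, *J. Artificial Intelligence Res.* **2** (1995), 263–286.
11. Y. Freund and R. E. Schapire, A decision-theoretic generalization of on-line learning and an application to boosting, *J. Comput. System Sci.* **55** (1997), 119–139.
12. V. Guruswami and A. Sahai, Multiclass learning, boosting, and error-correcting codes, *in* "Proceedings, 12th Conference on Computational Learning Theory, 1999."
13. S. Hanneke, Q. Meng, S. Moran, and A. Shaeiri, An optimal Sauer lemma over $k$-ary alphabets, arXiv:2604.12952, 2026.
14. D. Haussler, N. Littlestone, and M. K. Warmuth, Predicting $\{0,1\}$-functions on randomly drawn points, *Inform. and Comput.* **115** (1994), 248–292.
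15. D. Haussler and P. M. Long, A generalization of Sauer's lemma, *J. Combin. Theory Ser. A* **71** (1995), 219–240.
16. P. M. Long, On agnostic learning with $\{0,*,1\}$-valued and real-valued hypotheses, *in* "Proceedings, 14th Conference on Computational Learning Theory, 2001."
17. C. Pabbaraju, The optimal sample complexity of multiclass and list learning, arXiv:2604.24749, 2026.
18. L. Pitt and M. K. Warmuth, Prediction-preserving reducibility, *J. Comput. System Sci.* **41** (1990), 430–467.
19. R. E. Schapire, The strength of weak learnability, *Mach. Learning* **5** (1990), 197–227.
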